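# Worst-Case Tree Reductions from Hierarchical Constraints in an Intra-Ring Synchronous Optical Network Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far a branch-and-bound tree can be reduced by ordering the $m$ identical rings of a synchronous optical network (SONET) design model. We compare smallest proofs of optimality that branch on single variables and use linear programming bounds without further cuts. For every fixed $m\ge2$, we construct instances on which ordering the rings by their node counts gives a tree with $s$ leaves, while the unordered model needs $s^{m-o(1)}$ leaves, even if ring-symmetric duplicates are pruned perfectly. Against such pruning, no linear hierarchy attains an exponent above $m$. When $m$ grows, the gap can be linear versus $2^{\Omega(n^{1/3})}$ on $n$ nodes. Conversely, removing a linear hierarchy from any ring-symmetric model increases the tree size from $s$ to at most $s^{q(m)}$, where $q(m)$ is the value of a game of finite length. This exponent is exact over general ring-symmetric models, with $q(2)=2$ and $q(3)=4$. If the hierarchy is enforced to a relative tolerance of $1/(4m^2)$, the worst-case exponent over such models is $\Theta(m\log m)$.

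*Subject classifications:* Integer programming, branch-and-bound.
*Other key words:* SONET ring, symmetry, hierarchical constraints.

---

In this paper, we examine the main modeling device that Sherali et al. (2000) proposed for the intra-ring SONET design problem. The problem places nodes on $m$ identical rings so that all demands can be carried with as few add-drop multiplexers (ADMs) as possible. Because the rings are interchangeable, those authors required the number of nodes on a ring to be nonincreasing in the ring index. This *hierarchy* reduced their average tree sizes by factors of roughly two to six. It also performed better overall than hierarchies that distinguish the rings more sharply, such as one based on squared node indices.

The usual explanation is that each design has up to $m!$ copies, most of which the hierarchy removes. This suggests that the saving is at most about $m!$, and that a method removing all copies should do at least as well. We show that both suggestions are false. With only two rings, the single ordering inequality can reduce the tree to essentially its square root. With $m$ rings, the hierarchy can essentially take the $m$th root. We then determine the limits of this effect for all linear hierarchies.

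Sherali and Smith (2001) extended hierarchical constraints to other applications, and Verschae et al. (2023) studied the geometry of such inequalities. A different approach discards duplicates during the search. It includes isomorphism pruning (Margot 2002), orbital branching (Ostrowski et al. 2011), and orbitopal fixing (Kaibel et al. 2011); van Doornmalen and Hojny (2022) give a unified treatment. Closest in spirit to our work, Verdugo et al. (2020) showed that symmetry-breaking inequalities can greatly reduce the number of lift-and-project rounds needed for makespan scheduling. Their result does not concern tree size. We know of no earlier determination of the worst-case effect of a hierarchy on the smallest tree.

Lower bounds for trees go back to Jeroslow (1974), whose counting obstruction is an ingredient of our instances. Dey et al. (2023) treat general disjunctions. Basu et al. (2023) exhibit the multiplicative growth of trees over independent subproblems, which the decomposition branching of Yıldız et al. (2022) is designed to avoid. On our instances, a hierarchy avoids similar growth without any special branching.

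The paper proceeds as follows. Section 1 defines the models and the measures of effort. Section 2 constructs the SONET instances. Section 3 bounds the effect of every linear hierarchy, and Section 4 gives matching examples among general symmetric models. Section 5 summarizes the results and states what remains open.

## 1. Problem Formulation

Consider a demand graph with nodes $1,\dots,n$, edge set $E$, no isolated nodes, and positive integer demands $d_\rho$ for $\rho\in E$. Each of $m\ge2$ rings can hold $R$ nodes and carry $b$ units of demand. Let $x_{ik}$ indicate that node $i$ is on ring $k$, and let $f_{\rho k}$ be the fraction of demand $\rho$ carried by ring $k$. The model of Sherali et al. (2000) is

$$
\begin{aligned}
\textbf{RD}:\quad \text{Minimize }\ &\sum_{i,k}x_{ik}\\
\text{subject to }\ &\sum_k f_{\rho k}=1 &&\forall \rho,\\
&\sum_\rho d_\rho f_{\rho k}\le b,\quad \sum_i x_{ik}\le R &&\forall k,\\
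&0\le f_{\rho k}\le x_{ik} &&\forall \rho,\ i\in\rho,\ k,\\
&x\text{ binary}.
\end{aligned}
$$

A *linear hierarchy* consists of the constraints

$$h_1\ge h_2\ge\dots\ge h_m, \tag{1}$$

where $h_k$ is obtained by applying one fixed linear function to the variables of ring $k$. This function may depend on the instance. The *node-count hierarchy* $h_k=\sum_i x_{ik}$ gives the model **RDS**, and $h_k=\sum_i i^2x_{ik}$ gives **RDI**.

Let $z^*$ be the optimal value. Let $P$ be the linear relaxation of RD, with $0\le x\le1$, intersected with $\sum x_{ik}\le z^*-1$. A *subproblem* $Q$ is obtained by fixing some $x$-variables at 0 or 1. It is *fathomed* if $P\cap Q=\emptyset$. This is the usual test for an integral objective once an optimal incumbent is known.

More generally, a *ring-symmetric system* is a polytope $P$ of pairs $(x,f)$, where $x\in[0,1]^{n\times m}$ and $f$ is a possibly absent matrix with $m$ columns. We require that $P$ be invariant under simultaneous permutations of the columns and contain no point with binary $x$. We use three measures of effort.

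- $t$ is the fewest leaves in a tree that branches on single $x$-variables and has all its leaves fathomed.
- $s$ is the same quantity after (1) is added to $P$. We write $s_{\rm RDS}$ and $s_{\rm RDI}$ for the two hierarchies above.
- $u$ is the smallest size of an *orbit cover*. This is a family of subproblems, each disjoint from $P$, such that every binary matrix has a column-permuted copy in some member.

Clearly $u\le t$. Consider any search that uses linear programming fathoming and otherwise discards a binary matrix only when a ring-permuted copy is retained. Its fathomed subproblems form an orbit cover. Hence $u$ is a lower bound on the effort of perfect pruning by ring symmetry, whatever the branching rule.

## 2. Instances with an $m$th-Root Reduction

Choose integers $m\ge2$, $a\ge1$, and $p\ge4ma$, along with a large integer unit of demand $\theta$. Set

$$R=4m\bigl(p-(m-1)a\bigr)+3(p-a),\qquad b=\bigl(m(2p-ma)-1\bigr)\theta .$$

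Let $\ell_{m-1}=a$, and let $\ell_k=0$ for $k<m-1$. The demand graph of the instance $I(m,a,p)$ is the disjoint union of the stars in Table I.

**Table I. Components of the Demand Graph**

| Type | Number | Nodes | Total demand |
|---|---|---|---|
| Large star | $p$ | $4m$ | $m\theta$ |
| Small star | $p$ | $3$ | $m\theta$ |
| Anchor $Z_k$, $1\le k<m$ | one each | $R-4-4ma-3\ell_k$ | $b-\theta-(a+\ell_k)m\theta$ |

Every total is a positive multiple of $\theta$. Divide it among the edges of its star into positive integers, subject only to one large star having an edge of demand $\theta$. For large $\theta$ the demands may all be chosen distinct, so that the weighted graph has no symmetry of its own.

Let $n_0=(4m+3)p$ be the number of nodes outside the anchors. Since $p\ge4ma$,

$$|Z_k|\ge n_0-4m^2a-6a-4>n_0/2\ge R/2. \tag{2}$$

A *base assignment* gives each anchor $Z_k$ its own ring, together with $a$ large stars and $\ell_k$ small stars. All other stars go on the remaining ring, called the *hub*. Each anchor ring then has $R-4$ nodes and load $b-\theta$. The hub has $R$ nodes and load $b+\theta$, so it is overloaded. Summing over the rings gives

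$$n=mR-4(m-1),\qquad \sum_\rho d_\rho=mb-(m-2)\theta. \tag{3}$$

**Proposition 1.** *The instance $I(m,a,p)$ has optimal value $n+1$, and*

$$s_{\rm RDS}\le(m+1)\binom{p+1}{a+1}.$$

**Proof.** Take a base assignment whose hub contains the designated edge of demand $\theta$. Move that edge and its leaf to an anchor ring, duplicating the center of its star. The result is feasible and uses $n+1$ ADMs.

It remains to construct a tree for RDS under the cutoff $\sum x_{ik}\le n$. Since any design can be permuted to satisfy (1), this tree also proves optimality.

For $i\in\rho$ we have $\sum_kx_{ik}\ge\sum_kf_{\rho k}=1$. The cutoff therefore forces $x_{ik}=f_{\rho k}$. Thus all variables of a star on a given ring share one value, which we call the *amount* of that star on the ring. Branching on the center of the star fixes this amount. By (1), (3), and the ring capacities,

$$R-4+\frac4m\le h_1\le R,\qquad b-(m-2)\theta\le\sum_\rho d_\rho f_{\rho1}\le b. \tag{4}$$

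We branch only on ring 1. First branch on the anchors in turn, stopping when two have amount 1. By (2), the $\binom{m-1}{2}$ subproblems in which this happens are fathomed. In each of the other $m$ subproblems, ring 1 has exactly one anchor or none.

*Case 1: ring 1 has the anchor $Z_k$.* Write its total amounts of large and small stars as $a+\alpha$ and $\ell_k+\beta$. Then (4) becomes

$$\frac4m\le4m\alpha+3\beta\le4,\qquad \frac{3-m}{m}\le\alpha+\beta\le\frac1m .$$

Eliminating $\beta$ gives

$$\frac1m\le(4m-3)\alpha\le7-\frac9m<4m-3 .$$

Hence the total amount of large stars lies strictly between $a$ and $a+1$. Branch on the large stars until $a+1$ have amount 1 or $p-a$ have amount 0. This produces $\binom{p+1}{a+1}$ leaves, all fathomed.

*Case 2: ring 1 has no anchor.* Write the two amounts as $p-(m-1)a-\alpha$ and $p-a-\beta$. Now (4) becomes

$$0\le4m\alpha+3\beta\le4-\frac4m,\qquad \frac1m\le\alpha+\beta\le\frac{m-1}{m}.$$

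Eliminating $\alpha$ gives $4/m\le(4m-3)\beta\le4m-4$, so $0<\beta<1$. Branch on the small stars until $a+1$ have amount 0 or $p-a$ have amount 1. Again there are $\binom{p+1}{a+1}$ leaves, all fathomed.

Finally, $\binom{m-1}{2}\le\binom{p+1}{a+1}$, and the bound follows. ■

The hierarchy thus allows the search to examine one type of star on one ring. The next result shows that, without it, the search must distinguish all possible contents of the hub. The number of these is

$$K=\binom{p}{(m-1)a}\binom pa .$$

**Proposition 2.** *The following hold for $I(m,a,p)$.*

*(a) $t\ge u\ge K/m$.*

*(b) Every tree for RD has at least $K$ leaves, even if each $Z_k$ is fixed on ring $k$ in advance.*

*(c) There is a numbering of the nodes for which $s_{\rm RDI}\ge K$.*

**Proof.** A *shift* of a base assignment moves an amount $1/m$ of one hub star to one anchor ring. It transfers load $\theta$ and a node count of at most 4. Every shift therefore belongs to $P$.

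Suppose that a subproblem $Q$ contains base assignments $x$ and $x'$ that have the same hub ring $j$ but different hub contents. The two hubs hold equally many stars. Hence some star is on ring $j$ in $x$ and on a ring $k\ne j$ in $x'$. None of its variables on these two rings is fixed in $Q$. Consequently, $Q$ contains the shift of $x$ that moves this star toward ring $k$, and $Q$ is not fathomed.

For (a), choose a base assignment for each of the $K$ hub contents. An orbit cover contains a permuted copy of each, and that copy is again a base assignment. By the preceding paragraph, one member contains at most one of these copies for each of the $m$ hub positions.

For (b), choose all $K$ assignments with $Z_k$ on ring $k$. No fathomed subproblem contains two of them.

For (c), it suffices to number the nodes so that every shift of the assignments in (b) satisfies the RDI hierarchy. Give the nodes outside the anchors the indices $1,\dots,n_0$. Then number $Z_{m-1},\dots,Z_1$ in consecutive blocks. Put $\omega_k=\sum_{i\in Z_k}i^2$ for $k<m$, and put $\omega_m=0$. At each such shift,

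$$\omega_k\le h_k\le\omega_k+\omega,\qquad\text{where }\ \omega=n_0^2(n_0+1)/2\ge\sum_{i\le n_0}i^2 .$$

By (2), $\omega_{m-1}\ge(n_0/2)(n_0+1)^2\ge\omega$. For $k<m-1$, let $z=|Z_{k+1}|\le|Z_k|$. Pairing $i\in Z_{k+1}$ with $i+z\in Z_k$ gives $\omega_k-\omega_{k+1}\ge2(n_0+1)z^2\ge\omega$. Thus (1) holds. ■

**Corollary 1.**

*(a) Fix $m$, let $p=4ma^2$, and let $a\to\infty$. Then $s_{\rm RDS}\le a^{(1+o(1))a}$ and $u\ge a^{ma}/m$. In particular,*

$$t\ge u\ge s_{\rm RDS}^{\,m-o(1)}.$$

*(b) Let $a=1$, $p=4m$, and $m\to\infty$. Then $s_{\rm RDS}\le n$, while $t\ge u\ge4^m=2^{\Omega(n^{1/3})}$.*

*In both cases, the lower bounds also hold for $s_{\rm RDI}$ under the numbering of Proposition 2(c).*

**Proof.** Part (a) follows from $(p/j)^j\le\binom pj\le(ep/j)^j$. In part (b), $n=12m^3+16m^2-7m+4$, while Proposition 1 gives $s_{\rm RDS}\le8m^3+10m^2+2m$. Also, $K/m=4\binom{4m}{m-1}\ge4^m$. ■

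**Remark 1.** The subgraph inequalities of Sherali et al. (2000, Section 4) do not affect these instances, because every component fits on one ring. Their preprocessing can be harmful. For $m=2$, their Proposition 5 fixes the center of $Z_1$ on ring 1, and their Remark 4 then leaves no hierarchy. By Proposition 2(b), this step increases the smallest tree in Corollary 1(a) from $s$ to at least $s^{2-o(1)}$ leaves.

## 3. Limits on All Linear Hierarchies

In this section, $P$ is any ring-symmetric system and $h=(h_1,\dots,h_m)$ defines any linear hierarchy. For a permutation $\pi$, define the *chamber*

$$C_\pi=\{y\in\mathbb R^m:y_{\pi(1)}\ge\dots\ge y_{\pi(m)}\}.$$

Call $\lambda\in\mathbb R^m$ a *cut for $\pi$* if $\lambda\cdot y\ge0$ throughout $C_\pi$. Since $C_\pi$ contains all constant vectors, the entries of a cut sum to zero.

Take a tree with $s$ leaves for the model with the hierarchy. Relabeling its rings gives, for every $\pi$, a tree $T_\pi$ whose leaves $Q$ satisfy $h(P\cap Q)\cap C_\pi=\emptyset$. The first of these sets is compact and convex, and the second is a closed convex cone. By separation, each leaf $Q$ has a cut $\lambda$ for $\pi$ such that

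$$\lambda\cdot h<0\quad\text{throughout }P\cap Q. \tag{5}$$

If $P\cap Q$ is empty, take $\lambda=0$.

We first show that the exponent $m$ in Corollary 1(a) is best possible for $u$. We use Helly's theorem: if finitely many convex sets in $\mathbb R^d$ have empty intersection, then so do some $d+1$ or fewer of them.

**Proposition 3.** *For every ring-symmetric system and every linear hierarchy, $u\le(m!\,s)^m$.*

**Proof.** Fix a binary matrix $x$. For each $\pi$, let $Q_\pi$ be the leaf of $T_\pi$ that contains $x$, and let $\lambda_\pi$ be its cut. Since the chambers cover $\mathbb R^m$, the sets $\{y:\lambda_\pi\cdot y<0\}$ have empty intersection. These sets are invariant under adding constant vectors, so Helly's theorem applies in dimension $m-1$. Thus some $m$ of them have empty intersection.

By (5), the intersection of the corresponding $m$ leaves is a subproblem that contains $x$ and is disjoint from $P$. As $x$ varies, at most $(m!\,s)^m$ such intersections arise, and they form an orbit cover. ■

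**Corollary 2.** *On the instances of Corollary 1(a), every linear hierarchy has $s\ge a^{(1-o(1))a}$, even if its coefficients are tailored to the instance. Hence none achieves fewer than $s_{\rm RDS}^{\,1-o(1)}$ leaves.*

**Proof.** By Proposition 3 and Corollary 1(a), $s\ge(a^{ma}/m)^{1/m}/m!$. ■

The cover in Proposition 3 need not form a tree, because the $m$ useful chambers depend on $x$. A tree must discover them in sequence, which leads to the following game.

**Chamber Game.** Begin with $Y=\mathbb R^m$. In each round, the player names a permutation $\pi$ and the adversary names a cut $\lambda$ for $\pi$. The set $Y$ is then replaced by $Y\cap\{y:\lambda\cdot y<0\}$. Let $q(m)$ be the fewest rounds within which the player can force $Y=\emptyset$.

Naming every permutation shows that $q(m)\le m!$.

**Proposition 4.** *For every ring-symmetric system and every linear hierarchy, $t\le s^{q(m)}$.*

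**Proof.** We grow a tree in stages. Each current leaf $Q$ carries a partial play of the game whose set $Y$ contains $h(P\cap Q)$. The root carries the empty play.

At an unfathomed leaf, let $\pi$ be the next move of an optimal player. Attach $T_\pi$, omitting branchings on variables that are already fixed. Each new leaf lies within a leaf of $T_\pi$, whose cut we record as the adversary's reply. By (5), the containment is preserved.

Each stage multiplies the number of leaves by at most $s$. After $q(m)$ stages, every leaf is fathomed. ■

To estimate $q(m)$, put $g(m)=\sum_{k=2}^m\lfloor\log_2k\rfloor=m\log_2m-O(m)$. The upper bound below follows the multidimensional search idea of Megiddo (1984).

**Proposition 5.** *We have $q(2)=2$, $q(3)=4$, and*

$$1+g(m)\le q(m)\le\prod_{k=2}^m\bigl(1+\lceil\log_2k\rceil\bigr).$$

**Proof.** For the lower bound, the adversary runs binary insertion sort on the $m$ coordinates. Every run makes at least $g(m)$ comparisons, and every sequence of outcomes is consistent with a strict total order. Suppose that the next comparison involves $i$ and $j$, and that the player's permutation places $i$ before $j$. The adversary replies with $e_i-e_j$ and records the outcome $y_i<y_j$. After $g(m)$ rounds, $Y$ still contains a permutation of $(1,\dots,m)$.

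For the upper bound, put $G_j=\prod_{k=j+1}^m(1+\lceil\log_2k\rceil)$. Let $W$ be a convex set on which the first $j$ coordinates are nonincreasing in some fixed order. We claim that, from any position, the player can make $Y\cap W$ empty within $G_j$ rounds. For $j=m$, one round suffices.

Let $j<m$, and assume the claim for $j+1$. For any $i\le j$, the player can clear $W\cap\{y:y_{j+1}=y_i\}$ in $G_{j+1}$ rounds. By convexity, $Y\cap W$ then lies on one side of this hyperplane. A binary search with at most $\lceil\log_2(j+1)\rceil$ such steps determines the position of coordinate $j+1$ in the order. Another $G_{j+1}$ rounds clear what remains. This proves the claim, and $j=1$ gives the upper bound. The two bounds coincide for $m=2$.

For $m=3$, the chambers are six $60^\circ$ sectors of a plane, modulo constant vectors. After one round, $Y$ lies in an open half-plane and meets at most four consecutive sectors. Naming the second of these leaves at most two, by convexity. Hence $q(3)\le4$.

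Conversely, by separation, the adversary can retain any open convex subcone of $Y$ that avoids the named chamber. It first retains a half-plane that meets the interiors of four sectors. It next retains parts of two adjacent sectors, and then part of one. Thus $Y\ne\emptyset$ after three rounds. ■

A much smaller upper bound holds if the tree does not depend on enforcing (1) exactly. Suppose that all values $h_k$ on $P$ lie in an interval of length $\Delta>0$. For the node-count hierarchy, take $\Delta=n$. Let $s(\varepsilon)$ be the smallest tree size when (1) is relaxed to

$$h_k\ge h_{k+1}-\varepsilon\Delta,\qquad k=1,\dots,m-1. \tag{6}$$

We adapt the classical center-of-gravity method. It rests on the theorem of Grünbaum (1960) that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Proposition 6.** *For every ring-symmetric system, every linear hierarchy, and every $\varepsilon>0$,*

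$$t\le s(\varepsilon)^{\,1+2.2\,m\ln(1+1/\varepsilon)}.$$

**Proof.** Obtain the trees $T_\pi$ from a smallest tree for (6), and again grow a tree in stages. For an unfathomed leaf $Q$, define the convex body

$$D(Q)=h(P\cap Q)+[-\varepsilon\Delta/2,\ \varepsilon\Delta/2]^m .$$

Choose a chamber $C_\pi$ containing its centroid $c$, and attach $T_\pi$.

Let $Q'$ be a resulting unfathomed leaf. If $c\in D(Q')$, then some point of $h(P\cap Q')$ is within $\varepsilon\Delta/2$ of $c$ in every coordinate. That point satisfies (6) in the order $\pi$, contrary to the definition of $T_\pi$. Thus $D(Q')$ is a convex subset of $D(Q)$ that avoids its centroid, and

$$\operatorname{vol}D(Q')\le(1-1/e)\operatorname{vol}D(Q).$$

A leaf that is still unfathomed after $j$ stages must therefore satisfy

$$(\varepsilon\Delta)^m\le(1-1/e)^j\bigl((1+\varepsilon)\Delta\bigr)^m .$$

This gives $j\le2.2\,m\ln(1+1/\varepsilon)$. Each stage multiplies the number of leaves by at most $s(\varepsilon)$, and the result follows. ■

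**Remark 2.** The restriction to variable branching matters. Suppose that a tree may also branch on $h_i\ge h_j$ versus $h_i\le h_j$. It can then sort the rings and attach the appropriate $T_\pi$, using at most $m!\,s$ leaves. The familiar factor $m!$ is thus valid for this stronger form of branching.

## 4. Tightness for General Ring-Symmetric Systems

We now show that the exponent in Proposition 4 is exact. We also show that the exponent in Proposition 6 has the right order at $\varepsilon=1/(4m^2)$. The systems constructed here are not instances of RD. They hide each reply of the adversary behind the sum of many bits modulo a constant. This follows the use of parity substitution in proof complexity (Urquhart 2011), and the leaf count is a form of the delayer argument of Pudlák and Impagliazzo (2000).

**Proposition 7.** *For every $m\ge2$, there is a constant $c_m>0$ such that the following hold for the node-count hierarchy.*

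*(a) There are ring-symmetric systems with arbitrarily large $s$ and $t\ge c_m\,s^{q(m)}$.*

*(b) For $\varepsilon=1/(4m^2)$, there are ring-symmetric systems with arbitrarily large $s(\varepsilon)$ and $t\ge c_m\,s(\varepsilon)^{1+g(m)}$.*

**Proof.** For (a), let $q=q(m)$, and fix an adversary strategy that keeps $Y$ nonempty for $q-1$ rounds. The player has finitely many moves, so only finitely many plays of length at most $q-1$ arise. For each $\pi$, list the replies to $\pi$ in these plays as $\lambda^{\pi,0},\dots,\lambda^{\pi,r-1}$. Pad the lists with cuts for $\pi$ to a common length $r\ge2$.

For each play, choose a *witness* $y\in Y$. By scaling and adding a constant vector, assume that $y\in[0,1]^m$. By scaling all cuts by a common factor, assume that

$$\lambda\cdot y\le-1\quad\text{for every reply }\lambda\text{ in that play}. \tag{7}$$

*Construction.* Let $L>r$ and $M=4\,m!\,L$. The matrix $x$ has $m$ *label rows*, a block of $L$ *selector rows* for each $\pi$, and $M$ *ballast rows*. Hence $n\le2M$. Index the unit vectors of $\mathbb R^r$ by $0,\dots,r-1$, write $|w|=\sum_iw_i$, and define

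$$S=\operatorname{conv}\{(w,e_{|w|\bmod r}):w\in\{0,1\}^L\}.$$

Let $P_0$ consist of all $x\in[0,1]^{n\times m}$ that satisfy three conditions.

1. The label rows form the identity matrix.
2. Each selector row is constant across the columns. Denote the constants in block $\pi$ by $z^\pi\in[0,1]^L$.
3. For each $\pi$, there is a vector $\mu^\pi$ with $(z^\pi,\mu^\pi)\in S$ and

$$\lambda^{\pi,j}\cdot h\le-M/2+B(1-\mu^\pi_j),\qquad j=0,\dots,r-1. \tag{8}$$

Here $B$ is large enough that (8) holds for all $h\in[0,n]^m$ whenever $\mu^\pi_j\le1/2$.

Let $P$ be the convex hull of the $m!$ column-permuted copies of $P_0$. Their label blocks are distinct binary matrices. Therefore a point of $P$ with a binary label block belongs to the copy that has that block.

*The tree with the hierarchy.* Branch on all $m^2$ label variables. Each surviving subproblem confines $P$ to one copy of $P_0$. In the coordinates of $P_0$, the hierarchy then requires $h\in C_\pi$ for a known $\pi$. Branch on one variable in each selector row of block $\pi$. Now $z^\pi$ is binary, so $\mu^\pi=e_j$ for some $j$. Constraint (8) gives

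$$\lambda^{\pi,j}\cdot h\le-M/2, \tag{9}$$

which is impossible on $C_\pi$. Hence $s\le2^{m^2+L}$. By symmetry, $P$ has no binary point, so it is a ring-symmetric system.

*Trees without the hierarchy.* Take any tree for $P$. We may assume that no path branches twice on the same variable. Walk down the tree at random, as follows.

- At a label variable, follow the identity matrix.
- At a ballast variable, toss a fair coin.
- At a selector variable whose row already has a value, follow that value. Otherwise, toss a fair coin to give the row a value.
- As soon as block $\pi$ has received $L-r$ tosses, *submit* $\pi$ as the player's next move. If the reply is $\lambda^{\pi,j}$, give values to the other $r$ rows of the block so that $|z^\pi|\equiv j\pmod r$.

Stop upon making toss number $q(L-r)$, without any further submission. We claim that every subproblem reached before this toss meets $P_0$.

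At such a subproblem, at most $q-1$ blocks have been submitted. Let $y$ be the witness of the resulting play. In each submitted block, use the assigned values, so that $\mu^\pi=e_j$ identifies the reply. Every other block has an unassigned row. There, average two binary completions that differ only in that row. This gives $\mu^\pi_j\le1/2$ for all $j$.

Fewer than $qL\le M/4$ ballast variables have been fixed. The ballast in each column can therefore be given any sum in $[M/4,3M/4]$. Choose the sum $M/4+(M/2)y_k$ in column $k$. The other rows contribute equally to all columns, so $\lambda\cdot h=(M/2)\,\lambda\cdot y$ for every cut $\lambda$. By (7), constraint (8) holds for the replies in the play. All remaining constraints (8) hold by the choice of $B$. This proves the claim.

Thus the walk always makes all $q(L-r)$ tosses. Different toss sequences end at the roots of disjoint subtrees, so

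$$t\ge2^{q(L-r)}\ge2^{-q(r+m^2)}s^q .$$

As $L$ grows, $t$ is unbounded, and hence so is $s$ by Proposition 4. This proves (a).

For (b), repeat the construction with $q=1+g(m)$ and the sorting adversary of Proposition 5. Take the witnesses to be permutations of $(1/m,2/m,\dots,1)$. Take every listed cut for $\pi$ in the form $m(e_i-e_j)$, with $i$ before $j$ in $\pi$. Then (7) holds, and (9) gives

$$h_i-h_j\le-\frac{M}{2m}\le-\frac n{4m}.$$

On the other hand, (6) in the order $\pi$ gives $h_i-h_j\ge-(m-1)\varepsilon n>-n/(4m)$. Therefore $s(\varepsilon)\le2^{m^2+L}$, while the argument for $t$ is unchanged. Finally, $s(\varepsilon)\ge s$, so $s(\varepsilon)$ is unbounded. ■

**Corollary 3.** *Over all ring-symmetric systems with $m$ rings and all linear hierarchies, the least $\gamma$ for which $t=O(s^\gamma)$ is $q(m)$. For $\varepsilon=1/(4m^2)$, the infimum of the values $\gamma$ for which $t=O(s(\varepsilon)^\gamma)$ is $\Theta(m\log m)$. The constants in the $O(\cdot)$ bounds may depend on $m$.*

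**Proof.** Combine Propositions 4, 6, and 7. ■

## 5. Summary and Conclusions

In this paper, we have shown that a ring hierarchy can do much more than remove duplicate designs. Under variable branching, the node-count hierarchy can reduce the smallest tree of the SONET model to essentially its $m$th root. On the same instances, pruning by ring symmetry does not obtain this reduction. Neither does fixing nodes to rings as in Proposition 2(b), nor the squared-index hierarchy under an unfavorable numbering. These are worst-case statements about smallest trees, and we make no claim about typical instances or particular solvers.

We have also found the limits of the effect. Relative to orbit covers, the worst-case exponent is exactly $m$, and RDS attains it. Relative to ordinary trees, it is exactly $q(m)$ over general ring-symmetric systems, and $\Theta(m\log m)$ at tolerance $1/(4m^2)$. For the two-ring SONET model itself, it is exactly 2.

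Two questions remain open. First, we have not determined the growth of $q(m)$, which Proposition 5 places between $\Omega(m\log m)$ and $2^{O(m\log\log m)}$. Second, for $m\ge3$, the tree exponent of the SONET model lies between $m$ and $q(m)$, and we do not know whether it exceeds $m$.
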